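# Routing and Sorting Via Matchings: A Polynomial Gap at Three Steps and Tight Depth Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two parts. The first concerns routing via matchings. Banerjee and Richards showed that deciding $rt(G,\pi)\le 2$ takes polynomial time, while deciding $rt(G,\pi)\le k$ is NP-complete for every $k\ge3$. We give reductions from syndrome decoding which, combined with a 2026 hardness theorem of Song for that problem, yield the following for every fixed $\varepsilon>0$. 1) On connected $n$-vertex graphs it is NP-hard to distinguish $rt(G,\pi)\le3$ from $rt(G,\pi)>n^{1/4-\varepsilon}$. 2) The same holds with $n^{1/6-\varepsilon}$ when the degree is bounded by a suitable absolute constant. The second part concerns sorting networks that use only the edges of a given graph. We show that every connected graph of maximum degree $\Delta$ has one of depth $O(n\log n/\log(2n/\Delta))$. For all $2\le\Delta\le n-1$ we give a tree on which this is tight up to a constant factor.

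## 1 Routing A Permutation In Three Steps

Let $G$ be a connected graph on $n$ vertices with one pebble on each vertex, and let $\pi(v)$ be the destination of the pebble that starts at $v$. A *step* chooses a matching of $G$ and swaps the pebbles across each of its edges. The *routing time* $rt(G,\pi)$ is the least number of steps that delivers all pebbles.

Banerjee and Richards [2] proved that this quantity becomes hard to recognize at the value 3. We show that even when three steps suffice, it is NP-hard to find a routing with $n^{1/4-\varepsilon}$ steps. The number 3 cannot be lowered unless $\mathsf P=\mathsf{NP}$, because two-step routings can be found in polynomial time [2,3].

### 1.1 Background And Prior Results

The model is due to Alon, Chung and Graham [1]. We use two of their results: any permutation can be routed in 2 steps on a clique, and in $3n$ steps on a connected $n$-vertex graph.

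The threshold between two and three steps was found independently by Kawahara, Saitoh and Yoshinaka [3], whose hard instances are bipartite with maximum degree 4. Aichholzer et al. [4] proved NP-hardness on trees when the number of steps is part of the input. The reductions of [2,3] separate 3 from 4, and so exclude approximation factors below $4/3$. We know of no larger gap in the literature.

We reduce from *syndrome decoding with gap $g$*. An instance consists of a binary matrix $A$ with $N$ columns, a binary vector $\beta$ and an integer $t\ge1$. In a yes-instance, $Ax=\beta$ has a solution over $\mathbb F_2$ of Hamming weight at most $t$. In a no-instance it has no solution of weight at most $gt$.

**Theorem A.** *Syndrome decoding with gap $g$ is NP-hard under deterministic polynomial-time many-one reductions*

1. *for every constant $g$ (Arora, Babai, Stern and Sweedyk [5], in the equivalent nearest codeword form);*
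2. *for $g=N^{1-\delta}$, for every fixed $0<\delta<1$ (Song [6]).*

Part 2 improves a polynomial gap obtained by OpenAI earlier in 2026. It appears in a preprint, and we use it without reproving it. Both of our exponents depend on it.

Several ideas below have earlier sources. The net flow of pebbles across every edge is zero in any routing. The resulting homological obstruction to shallow circuits is known from the index theory of quantum cellular automata [7,8]. Chen and Freedman [9] encoded decoding problems in simplicial complexes to prove hardness of homology localization. Lemma 2 is a parity-check version of the recursive gap amplification in [5]. Changing norms by an orthogonal map, as in Section 1.3, follows an idea of Regev and Rosen [10]. The main new ingredient is Lemma 1, which turns a small solution of a linear system into a routing with only three steps.

### 1.2 Telling $rt(G,\pi)\le3$ From $rt(G,\pi)>n^{1/4-\varepsilon}$ Is Hard

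**Theorem 1.** *For every fixed $\varepsilon>0$ it is NP-hard, by reduction from Theorem A(2), to distinguish $rt(G,\pi)\le3$ from $rt(G,\pi)>n^{1/4-\varepsilon}$ on connected $n$-vertex graphs. Theorem A(1) alone gives NP-hardness of distinguishing $rt(G,\pi)\le3$ from $rt(G,\pi)>k$, for every fixed $k\ge3$.*

We first show how routing simulates integer linear equations.

**Lemma 1.** *Let $B$ be an integer matrix with no zero column, $b$ an integer vector and $J$ a set of rows. Let $T\ge1$ and $h\ge0$ be integers, with $h=0$ if $J$ is empty. Put*
$$s=\#\text{rows}+\sum_{i,j}|B_{ij}|+\sum_i|b_i|+h.$$
*In time polynomial in $s$ and $T$ one can construct a connected graph $G$ with $O(sT^2)$ vertices and a permutation $\pi$ with these properties.*

*(a) Suppose $Bx+y=b$, where $x$ has entries in $\{-1,0,1\}$ and $y$ is a nonnegative integer vector supported on $J$ with $\sum_i y_i\le h$. Then $rt(G,\pi)\le3$.*

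*(b) If $rt(G,\pi)\le T$, then $Bx+y=b$ for integer vectors $x,y$, with $y$ supported on at most $27hT^2$ rows, all in $J$.*

*(c) Suppose $h=0$, and every column of $B$ and every row of $(B\mid b)$ has $\ell_1$-norm at most 12. Then $G$ has maximum degree at most $\Delta_0$, and in (b) we can take $\|x\|_\infty\le CT^2$. Here $\Delta_0$ and $C$ are absolute constants.*

*Proof.* We build a two-dimensional simplicial complex $K$, subdivide it into a graph $\Gamma$, and obtain $G$ from $\Gamma$.

A *1-chain* is an integer combination of directed edges, with $(v,u)=-(u,v)$ and $(u,u)=0$. We write $[W]$ for the sum of the edges of a walk $W$. A *2-chain* is an integer combination of oriented triangles, with boundary given by
$$\partial(u,v,w)=(u,v)+(v,w)+(w,u).$$
A triple with a repeated entry counts as zero, and the formula remains valid for it.

**Row Gadget:** For each row $i$ take a directed cycle $\gamma_i$ on three new vertices, called a *loop*. Its edges belong to $K$, but the triangle they bound does not. We also write $\gamma_i$ for its 1-chain.

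**Column Gadget:** For each column $j$ take a new vertex $o_j$ and join it to one vertex of each $\gamma_i$ with $B_{ij}\neq0$. Let $W_j$ be the closed walk from $o_j$ that, for each such $i$ in turn, goes to $\gamma_i$, winds around it $B_{ij}$ times and returns. Negative entries wind backwards.

Write $W_j=(w_0,\dots,w_{\ell-1})$, with indices modulo $\ell$. Note that $5\le\ell\le5\sum_i|B_{ij}|$. Add new vertices $z_0,\dots,z_{\ell-1},c$ and, for each index $a$, the oriented triangles
$$(w_a,w_{a+1},z_a),\qquad(w_{a+1},z_{a+1},z_a),\qquad(z_a,z_{a+1},c).$$
Let $D_j$ be the sum of these triangles. Every edge with an end among $z_0,\dots,z_{\ell-1},c$ lies in exactly two triangles of $K$, with opposite directions. Hence
$$\partial D_j=[W_j]=\sum_iB_{ij}\gamma_i.\tag{1}$$
If the boundary of a 2-chain vanishes on such an edge, its two triangles have equal coefficients. These edges link all the triangles of $D_j$. Therefore:

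$(\ast)$ *A 2-chain whose boundary is supported on the loops equals $\sum_jx_jD_j$ for an integer vector $x$.*

To finish $K$, choose one vertex in each component and join the chosen vertices in a path. This adds no triangles. The complex has $O(s)$ faces.

**Subdivision:** Let $L=3T+6$. A *point* is a vector $p$ of nonnegative integers, indexed by the vertices of $K$, whose entries sum to $L$ and whose support is a face. Two points are adjacent in $\Gamma$ if they differ by moving one unit between two coordinates, and the union of their supports is a face.

Thus every edge of $K$ becomes a path of length $L$, and every triangle becomes the usual triangular grid of $L^2$ *small triangles*. The loop $\gamma_i$ becomes a directed cycle $\hat\gamma_i$ of length $3L$.

**The Routing Instance:** Form the following list of directed cycles in $\Gamma$:

- every small triangle, once in each direction;
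- for each row $i$, a family of $|b_i|$ *target cycles*, which are copies of $\hat\gamma_i$ directed so that their chains sum to $-b_i\hat\gamma_i$;
- every point, as a cycle with one vertex and no edge.

For each listed cycle and each point $p$ on it, $G$ has an *ordinary* vertex lying *over* $p$. The permutation $\pi$ sends it to the next vertex of the same listed cycle. Two distinct ordinary vertices are adjacent if they lie over equal or adjacent points.

We add $3Lh$ further vertices, called *hubs*, on which $\pi$ consists of $h$ cycles of length $3L$. The hubs form a clique. Each hub is also adjacent to every ordinary vertex over a point of $\hat\gamma_i$, for all $i\in J$. The graph $G$ is connected and has $O(sT^2)$ vertices.

**Three Steps Suffice:** Let $x,y$ be as in (a). Declare the following cycles of $\pi$ *active*:

- all target cycles;
- for each $j$ with $x_j\ne0$, the small triangles of $D_j$, directed as in $x_jD_j$;
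- for each $i\in J$, exactly $y_i$ hub cycles, with no hub cycle used twice.

We regard a hub cycle assigned to row $i$ as lying over $\hat\gamma_i$, vertex by vertex and in the same direction. Every active vertex $v$ now has an *arc*, the directed edge of $\Gamma$ from the point under $v$ to the point under $\pi(v)$. By (1), these arcs sum to
$$\sum_i(Bx+y-b)_i\,\hat\gamma_i=0.$$
So the active vertices can be split into pairs with opposite arcs. The two vertices of a pair are adjacent in $G$. This includes the case where one is a hub, since both then lie over the same $\hat\gamma_i$ with $i\in J$.

In the first step, swap all these pairs. Each pebble of an active cycle now sits on an active vertex over the same point as its destination. The active vertices over any one point form a clique. Each inactive cycle of $\pi$ is also a clique, being a small triangle, a single vertex or a hub cycle. These cliques partition $V(G)$, and every pebble is in the clique containing its destination. Two more steps finish all the cliques in parallel. This proves (a).

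**Reading A Solution From A Routing:** Fix a routing with at most $T$ steps. Call a row $i\in J$ *touched* if some swap involves a hub and an ordinary vertex over $\hat\gamma_i$. The loops are disjoint, so at most $3LhT\le27hT^2$ rows are touched.

Label each point $p$ by a vertex $\lambda(p)$ of $K$ at which $p$ has its largest coordinate, breaking ties in a fixed way. An ordinary vertex inherits the label of its point. Define a linear map $\lambda_*$ from 1-chains of $G$ to 1-chains of $K$ as follows. An edge $(u,u')$ between ordinary vertices goes to $(\lambda(u),\lambda(u'))$, and an edge incident to a hub goes to $0$.

*Claim.* If $P$ is a walk from $v$ to $v'$ through ordinary vertices, with at most $T+1$ edges, then $\lambda(v)$ is in the support of every point under $P$, and
$$\lambda_*[P]=(\lambda(v),\lambda(v'))+\partial\sum_{(u,u')\in P}\big(\lambda(v),\lambda(u),\lambda(u')\big).\tag{2}$$

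Indeed, the coordinate $\lambda(v)$ starts at $L/3=T+2$ or more and falls by at most one per edge, so it stays positive. For each edge $(u,u')$ of $P$, the three labels $\lambda(v),\lambda(u),\lambda(u')$ therefore lie in one face. So the sum in (2) is a 2-chain of $K$. Its boundary telescopes to give (2), and the claim follows.

For each vertex $v$ let $Q_v$ be the closed walk that follows the pebble from $v$ to $\pi(v)$ and then, if $\pi(v)\neq v$, returns along the edge $(\pi(v),v)$. It has at most $T+1$ edges. Each swap sends two pebbles across one edge in opposite directions, so
$$\sum_v[Q_v]=-\sum_v(v,\pi(v)).$$
Apply $\lambda_*$ to the right side. The two directions of each small triangle cancel, and hub cycles contribute nothing. A copy of $\hat\gamma_i$ maps to $\gamma_i$, because the label changes exactly once along each subdivided edge. Hence
$$\sum_v\lambda_*[Q_v]=\sum_ib_i\gamma_i.\tag{3}$$

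If $Q_v$ avoids the hubs, (2) says that $\lambda_*[Q_v]$ is a boundary. Otherwise view $Q_v$ cyclically and delete its hubs. What remains is a collection of walks through ordinary vertices. A returning edge never joins a hub to an ordinary vertex, so each of these walks ends over a point $p$ of some touched $\hat\gamma_i$. By the claim, its first and last labels both lie in the support of $p$. The first term on the right of (2) is thus zero or an edge of $\gamma_i$.

Summing (2) over all these walks and using (3), we get
$$\sum_ib_i\gamma_i=\partial X+Y,$$
where $X$ is the sum of the 2-chains in (2) and $Y$ is supported on touched loops. By $(\ast)$, $X=\sum_jx_jD_j$. By (1), $Y=\sum_i(b-Bx)_i\gamma_i$. So $y=b-Bx$ is supported on touched rows, which proves (b).

**Bounded Rows And Columns:** Under the hypothesis of (c), each vertex of $K$ lies in $O(1)$ faces and each point has $O(1)$ vertices over it. So $G$ has bounded degree.

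The number $x_j$ is the coefficient in $X$ of any fixed triangle $\sigma$ of $D_j$. A term of (2) contributes to it only if $\alpha=\lambda(u)$ and $\alpha'=\lambda(u')$ are distinct vertices of $\sigma$. Let $p,p'$ be the points under $u,u'$. Then $p_\alpha\ge p_{\alpha'}$ and $p'_\alpha\le p'_{\alpha'}$. Since $p$ and $p'$ are adjacent, $0\le p_\alpha-p_{\alpha'}\le2$.

Each of the $O(1)$ faces containing $\alpha$ has $O(L)$ such points. So only $O(L)$ edges of $G$ can contribute. The walks $Q_v$ together traverse any edge at most $2T+2$ times. Hence $|x_j|=O(LT)=O(T^2)$. ∎

The size of $G$ grows with the number of nonzero coefficients. The next lemma lets us make the gap almost as large as that number.

**Lemma 2.** *Fix an integer $r\ge1$. Let $(A,\beta,t)$ be an instance with gap $g$, with $N\ge2$ columns and at most $N$ rows. In polynomial time one can construct a binary system $A'x=\beta'$ with $O(N^r)$ variables and equations and $O(N^{r+1})$ nonzero coefficients. For a yes-instance it has a solution of weight at most $\tau=rt^r$. For a no-instance every solution has weight greater than $(gt)^r$.*

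*Proof.* Take a variable $x_w$ for every nonempty word $w$ of length at most $r$ over $\{1,\dots,N\}$. Let $x_\emptyset$ be the constant 1. For each of the at most $2N^{r-1}$ words $w$ of length less than $r$, impose
$$A\,(x_{w1},\dots,x_{wN})^{\mathsf T}=x_w\,\beta.$$
The size bounds follow. If $A\xi=\beta$ and $\xi$ has weight at most $t$, then $x_{j_1\cdots j_a}=\xi_{j_1}\cdots\xi_{j_a}$ is a solution of weight at most $t+\dots+t^r\le\tau$. In a no-instance, every word of length less than $r$ with value 1 has more than $gt$ one-letter extensions with value 1. So more than $(gt)^r$ words of length $r$ have value 1. ∎

**Reduction:** We now prove Theorem 1. Apply Gaussian elimination to the given instance. An unsolvable system is a no-instance, and a solvable one with $gt\ge N$ is not. Instances with $N$ below a constant can be solved directly. In these cases we output a fixed routing instance with the right answer. So we may assume that $N$ is large, that the rows of $A$ are independent, and that
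$$gt<N.\tag{4}$$

Apply Lemma 2, and read $A'$ and $\beta'$ as having integer entries 0 and 1. Let $d_i$ be the number of ones in row $i$ of $A'$. Consider the integer equations
$$(A'x)_i-2\sum_{a=1}^{d_i}u_{i,a}=\beta'_i\quad\text{for all }i,\qquad\qquad -x_j+y_j=0\quad\text{for all }j.$$
They have the form required by Lemma 1. The columns of $B$ belong to the unknowns $x$ and $u$, and $J$ is the second family of rows. Take
$$h=\tau,\qquad T=\Big\lfloor\sqrt{g^r/(27r)}\Big\rfloor.$$
Since $\tau\le rN^r$, we have $s=O(N^{r+1})$. So $G$ has $n=O(N^{r+1}T^2)$ vertices.

For a yes-instance, let $x$ be a 0/1 solution of weight at most $\tau$, and put $y_j=x_j$. Each $(A'x)_i-\beta_i'$ is an even integer between $0$ and $d_i$, so the $u_{i,a}$ can be chosen in $\{0,1\}$. Lemma 1(a) gives $rt(G,\pi)\le3$.

For a no-instance, suppose $rt(G,\pi)\le T$. Lemma 1(b) gives an integer solution in which at most $27\tau T^2\le(gt)^r$ of the numbers $x_j=y_j$ are nonzero. Reducing modulo 2 contradicts Lemma 2. Hence $rt(G,\pi)>T$.

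Taking $r=1$ and $g=27k^2$ gives $T=k$, which proves the second statement of the theorem. For the first, take $g=\lfloor N^{1-\delta}\rfloor$ with $\delta$ rational. Then $T=\Theta(N^{r(1-\delta)/2})$ and $n=O(N^{2r+1})$, so
$$T=\Omega\big(n^{\,r(1-\delta)/(4r+2)}\big).$$
For small $\delta$ and large $r$ the exponent exceeds $1/4-\varepsilon$. ∎

Applying Theorem 1 with $\varepsilon/2$ gives the following.

**Corollary 1.** *Let $f$ be any function and let $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always finds a routing with at most $f(rt(G,\pi))\cdot n^{1/4-\varepsilon}$ steps.*

### 1.3 A Polynomial Gap Remains For Bounded Degree

The hubs have large degree. Without them, Lemma 1(c) still limits the size of the entries of a solution. We therefore convert a gap in the number of nonzero entries into a gap in the largest entry.

**Theorem 2.** *There is an absolute constant $\Delta_0$ such that, for every fixed $\varepsilon>0$, it is NP-hard, by reduction from Theorem A(2), to distinguish $rt(G,\pi)\le3$ from $rt(G,\pi)>n^{1/6-\varepsilon}$ on connected $n$-vertex graphs of maximum degree at most $\Delta_0$.*

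*Proof.* Take $g=\lfloor N^{1-\delta}\rfloor$ with rational $\delta<1/2$, preprocess as above, and apply Lemma 2. Add unused variables until the number of variables is a power of two, $m=O(N^r)$. Let $H$ be the $m\times m$ Sylvester–Hadamard matrix. Since $H^{\mathsf T}H=mI$,
$$\|Hx\|_\infty\ge\|x\|_2.\tag{5}$$

**Bounding Rows And Columns:** Build a circuit over the integers that computes $A'x$ by additions and $Hx$ by the fast Hadamard transform. Its gates add, subtract or copy. With trees of copy gates we ensure that each value is used at most twice, counting use as an output. There are $O(N^{r+1}+m\log m)=O(N^{r+1})$ gates, and each computes a signed sum of distinct inputs.

Introduce an unknown for each input and gate, and the defining equation of each gate. For each row $i$ of $A'$, add an unknown $u_i$ and the equation $q_i-2u_i=\beta'_i$, where $q_i$ is the unknown for the output $(A'x)_i$. Call this system $Fv=f$. Every row and column of $F$ has $\ell_1$-norm at most 3, and $f$ is a 0/1 vector.

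For a yes-instance there is an integer solution with $\|v\|_\infty\le\tau$. For a no-instance, the inputs of any integer solution have more than $(gt)^r$ odd entries. By (5), that solution has $\|v\|_\infty>(gt)^{r/2}$.

**Making The Entries Small:** Take vectors of unknowns $v^1,\dots,v^\tau$ and $c^1,\dots,c^{\tau-1}$, and put $c^0=0$. Impose
$$Fv^a+c^{a-1}-c^a=0\quad(1\le a<\tau),\qquad\qquad Fv^\tau+c^{\tau-1}=f.\tag{6}$$
Then replace each entry of $c^1,\dots,c^{\tau-1}$ by a sum of four new unknowns. In the resulting system each column has $\ell_1$-norm at most 3. Each row, with its right side, has norm at most $3+8+1=12$. So Lemma 1(c) applies, with $J=\emptyset$, $h=0$ and $s=O(\tau N^{r+1})$.

Suppose $Fv=f$ for an integer vector $v$ with $\|v\|_\infty\le\tau$. Taking floors entrywise, set
$$v^a=\lfloor av/\tau\rfloor-\lfloor(a-1)v/\tau\rfloor,\qquad c^a=F\lfloor av/\tau\rfloor.$$
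These satisfy (6), and each $v^a$ has entries in $\{-1,0,1\}$. Each entry of $c^a$ is within 3 of the corresponding entry of $af/\tau$, so it is a sum of four numbers from $\{-1,0,1\}$. Hence a yes-instance gives $rt(G,\pi)\le3$.

Conversely, adding the equations (6) shows that $v=\sum_av^a$ solves $Fv=f$. So for a no-instance every integer solution has an entry of absolute value greater than
$$R=(gt)^{r/2}/\tau=(g/t)^{r/2}/r.$$
Choose $T=\lfloor\sqrt{R/C}\rfloor$. By Lemma 1(c), a no-instance gives $rt(G,\pi)>T$.

By (4), $t=O(N^\delta)$, so $T=\Omega(N^{r(1-2\delta)/4})$. Also by (4), $\tau R\le N^{r/2}$, so $n=O(\tau N^{r+1}T^2)=O(N^{3r/2+1})$. Thus
$$T=\Omega\big(n^{\,r(1-2\delta)/(6r+4)}\big),$$
and the exponent exceeds $1/6-\varepsilon$ for small $\delta$ and large $r$. ∎

We do not know whether the exponents $1/4$ and $1/6$ are best possible.

## 2 Sorting Networks On A Graph Of Given Degree

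We turn to the second problem studied in [2]. This section does not use Theorem A.

**Definition 1 (Sorting Network).** A sorting network on $G$ is a fixed sequence of matchings, called *stages*, together with an ordering of the vertices. Each matched edge is either a comparator, which sends the smaller of its two pebbles to a prescribed end, or an unconditional swap. On every input the pebbles must finish sorted in the given ordering.

**Definition 2 (Sorting Number).** The sorting number $st(G)$ is the least number of stages in a sorting network on $G$.

Table 1 lists the known bounds in terms of the maximum degree $\Delta$. Banerjee, Richards and Shinkar [11] also prove $st(G)=O(n\log(n/d))$ when $G$ has a path of length $d$. They show that the star has sorting number $\Theta(n\log n)$, which corrects the informal quadratic lower bound in [2].

**Table 1.** Upper bounds on $st(G)$ for connected graphs of maximum degree $\Delta$.

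| Upper Bound | Linear When | Source |
|---|---|---|
| $O(\min(\Delta^2n,n^2))$ | $\Delta=O(1)$ | [2] |
| $O(\min(\Delta n,n\log n))$ | $\Delta=O(1)$ | [11] |
| $O(n\log n/\log(2n/\Delta))$ | $\Delta\le n^{1-c}$, any fixed $c>0$ | this paper |

**Theorem 3.** *Let $2\le\Delta\le n-1$. The largest sorting number of a connected $n$-vertex graph of maximum degree at most $\Delta$ is*
$$\Theta\!\left(\frac{n\log n}{\log(2n/\Delta)}\right),$$
*with absolute constants. The same holds for the largest sorting number of such a tree.*

Both directions use one observation. Let $c$ be a vertex of a tree with $m\ge2$ vertices whose removal leaves components of size at most $m/2$. Every tree has such a vertex. List $c$ first and then the other vertices component by component, and shift the list cyclically by $\lfloor m/2\rfloor$. No vertex is sent into its own component. We call this the *crossing permutation*. In any routing of it, every pebble occupies $c$ at some time.

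### 2.1 A Lower Bound For Trees

Attach $\Delta$ paths, called *legs*, to a center $c$, and divide the other $n-1$ vertices among them as evenly as possible. Each leg has at most $\ell=\lceil(n-1)/\Delta\rceil\le n/2$ vertices. Consider a sorting network with $d$ stages on this tree. Some input requires the crossing permutation, and at most $d+1$ pebbles ever occupy $c$. So $d\ge n-1$.

Run the network on an input with distinct values. Record the initial relative order of the pebbles within each leg. For each stage that matches $c$ to a leg, also record the rank of the pebble at $c$ relative to the pebbles of that leg, just before the stage. There are at most $\ell^n(\ell+1)^d$ possible records.

By induction on the stages, the record determines the relative order within each leg at all times, and the outcome of every comparison. It therefore determines where each pebble ends. Since the output is sorted, it determines the order of the input. Hence
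$$n!\le(\ell+1)^{n+d}\le(\ell+1)^{2d+1}.$$
As $\ell+1\le3n/\Delta\le(2n/\Delta)^2$, we obtain $d=\Omega(n\log n/\log(2n/\Delta))$.

### 2.2 A Matching Upper Bound

A *$k$-sorter* is a gate that sorts at most $k$ wires. Chvátal [12], building on Ajtai, Komlós and Szemerédi [13], showed that for all $2\le k\le n$ there is a network that sorts $n$ wires with $O(\log n/\log k)$ layers of disjoint $k$-sorters. We simulate each layer in $O(n)$ stages. Alternating global routing with sorting inside disjoint subgraphs is an idea from [11, Corollary 5.1]. Here each subgraph handles many small sorters at once.

**Lemma 3.** *On a connected graph with $m\ge2$ vertices, any set of comparators on disjoint pairs of vertices, adjacent or not, can be simulated in $15m$ stages.*

*Proof.* Fix a spanning tree and a routing of its crossing permutation in at most $3m$ steps. Number the pebbles of this routing by the times $t_1<\dots<t_m\le3m$ at which they first occupy $c$.

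First use $3m$ stages to place the two inputs of the $j$-th comparator at the starting vertices of pebbles $2j-1$ and $2j$, for all $j$. Then run the fixed routing, pausing it at time $t_{2j}$ for the $j$-th comparator. At that moment one input is at $c$ and the other is within distance $t_{2j}-t_{2j-1}$ of $c$. Swap the latter along the tree until it is next to $c$, apply the comparator, and undo these swaps.

This pause takes at most $2(t_{2j}-t_{2j-1})$ stages, so all pauses total at most $6m$. At the end each output of a comparator, and each uncompared pebble, is at a vertex that does not depend on the input. A last routing of $3m$ stages returns them to their proper places. ∎

*Proof of the upper bound in Theorem 3.* We may assume $n\ge4$. Put $k=\max(2,\lfloor\sqrt{n/\Delta}\rfloor)$. Then $2k\le n$, $\Delta k^2\le4n$, and $2n/\Delta\le2(k+1)^2\le k^5$.

Root a spanning tree. While at least $2k$ vertices remain, take a deepest vertex whose remaining subtree has at least $2k$ vertices, and cut off that subtree. It has at most $1+\Delta(2k-1)$ vertices. Add any final remainder to the last piece. This partitions $G$ into connected pieces with between $2k$ and $2k(\Delta+1)$ vertices each.

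Consider one layer of Chvátal's network, and call the inputs of a sorter a *group*. Go through the pieces, assigning whole groups to each until the next group does not fit. A piece that rejects a group has fewer than $k$ free vertices, so it is more than half full. One pass therefore takes all remaining groups or more than $n/2$ pebbles, and two passes cover the layer.

For each pass, route the groups to their pieces in $3n$ stages. Sort them with $k$ layers of odd-even transposition sort, using Lemma 3 in all pieces in parallel. Then route them back. A pass takes at most
$$6n+k\cdot15\cdot2k(\Delta+1)=O(n)$$
stages. There are $O(\log n/\log k)=O(\log n/\log(2n/\Delta))$ layers, which gives the bound. ∎

Theorem 3 determines the worst case for each $n$ and $\Delta$. We leave open the problem of determining the sorting number of each individual tree up to a constant factor.
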